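# How Many Classifiers Does a Stateful World Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Hod, and Kalemaj (AISTATS 2022) study prediction for a population that remembers previously deployed classifiers, and show that retraining converges near the best fixed classifier. We determine how far that classifier, or any $k$ classifiers deployed in any order, can be from the best deployment schedule. Under their assumptions, no schedule improves on a stable classifier by more than an explicit amount $\Delta$, and the best fixed classifier can miss almost all of it. For memory length $\tau$, the worst-case excess loss of $k$ classifiers is $\Theta(\Delta\min\{1,\tau/k\})$. In their two models of slowly responding groups it is $\Theta(\Delta\min\{1/\sqrt k,\tau/k\})$. Finally, we construct a single population, with a one-dimensional classifier, on which the excess loss is at least $k^{-1}e^{-O(\sqrt{\log k})}$ for all large $k$. Over bounded parameter sets, this is best possible up to the constant in the exponent.

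## 1 INTRODUCTION

People adapt to the models that evaluate them, and adapting takes time. When a bank revises its scoring rule, some applicants respond at once while others are still responding to last year's rule. Perdomo et al. (2020) introduced *performative prediction* to study such feedback. Brown et al. (2022) added memory by letting the response depend on the current state of the population.

Brown et al. prove that repeated risk minimization (RRM) converges to a stable pair, and that every stable classifier is close to an optimal one. They call a classifier optimal if it has the least long-run loss *when deployed forever*. In a stateless world this benchmark loses nothing. In a stateful world, the bank may do better by changing its rule faster than applicants can follow.

We ask how much better it can do, and how many rules it needs. The answer for one rule limits every algorithm that converges. The answer for $k$ rules limits every institution that can train or audit only $k$ models, however it switches among them.

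### 1.1 Our Framework

In round $t$ the institution deploys $\theta_t$, the population moves to the distribution $\mu_t=\mathtt{Tr}(\mu_{t-1};\theta_t)$, and the institution pays the risk of $\theta_t$ on $\mu_t$. A *schedule* is a sequence $\theta_1,\theta_2,\dots$. Let $V_*$ be the best long-run loss of any schedule, and let $V_k$ be the best long-run loss using at most $k$ distinct classifiers. The benchmark of Brown et al. is $V_1$.

We consider general Lipschitz transition maps, and also two examples from their paper. In both, $\mathcal D(\theta)$ is the distribution of people who have adapted to $\theta$.

**Example 1** ($K$ Groups Respond Slowly). The state $\mu_t$ is the uniform mixture of $\mathcal D(\theta_t),\dots,\mathcal D(\theta_{t-K+1})$, where $K\ge2$.

**Example 2** (Geometric Decay Response). The state is $\mu_t=\varepsilon\mu_{t-1}+(1-\varepsilon)\mathcal D(\theta_t)$, where $0<\varepsilon<1$.

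### 1.2 Our Results

Two quantities, defined in Section 2, govern the answer. The first is the memory length $\tau$. The second is $\Delta$, which bounds the advantage of any schedule over a stable classifier.

**Theorem 1** (Informal, see Theorem 4). *For Lipschitz, strongly convex losses and contractive transition maps, the worst-case value of $V_k-V_*$ is $\Theta(\Delta\min\{1,\tau/k\})$. If $k=o(\tau)$, it is $(1-o(1))\Delta$.*

The lower bound uses linear dynamics, and RRM converges on it. For $k=1$, almost the whole of $\Delta$ can be lost even when RRM converges exactly to the optimal classifier of Brown et al. (Example 3).

The two examples above obey a different law. The number of classifiers they require stays bounded as the memory grows.

**Theorem 2** (Informal, see Theorem 6). *In each of Examples 1 and 2, the worst-case value of $V_k-V_*$ is $\Theta(\Delta\min\{1/\sqrt k,\tau/k\})$.*

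These lower bounds choose the population and the dimension after $k$. One might hope that a fixed population in fixed dimension allows a much faster rate, or that finitely many classifiers are exactly optimal. Our last result rules this out.

**Theorem 3** (Informal, see Theorem 5). *In every dimension, including dimension one, some population has $V_k-V_*\ge k^{-1}e^{-O(\sqrt{\log k})}$ for all large $k$. Every contractive population with a bounded parameter set has $V_k-V_*\le k^{-1}e^{-\Omega(\sqrt{\log k})}$ for infinitely many $k$.*

All of the lower bounds hold for an institution that knows the transition map. Proofs appear in Appendix A.

### 1.3 Related Work

The closest results are the bounds on the distance between stable and optimal classifiers of Perdomo et al. (2020) and Brown et al. (2022, Theorem 6). Our Lemma 1 applies their argument to schedules. Ray et al. (2022) and Izzo et al. (2022) give algorithms that reach $V_1$ under further assumptions. Tsoy et al. (2025) optimize whole trajectories in a binary model with linear dynamics. Kehrenberg et al. (2026) survey the area.

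Recent lower bounds concern the cost of reaching *stability* (Khorsandi et al., 2025; Anagnostides et al., 2026; Farina and Perdomo, 2026b). Farina and Perdomo (2026a) show that no-regret learners produce stable sequences in stateful environments. Their comparator faces the distributions that the learner induced, while ours induces its own. We know of no earlier lower bound on $V_k-V_*$ as a function of $k$ in this framework.

It is classical in control theory that periodic operation can beat every steady state (Bittanti et al., 1973). Cyclic policies are also known to be optimal or nearly optimal for pricing with patient customers (Besbes and Lobel, 2015; Araman and Fayad, 2017). Our $O(1/k)$ upper bound uses the standard device of repeating a finite piece of a good trajectory. Work on finite-action approximation of Markov decision processes instead bounds the loss through the mesh of an action grid, which is of order $k^{-1/d}$ in dimension $d$ (Saldi et al., 2013; Kara and Yüksel, 2023).

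Theorem 3 is closest to a result in ergodic optimization. For a Lipschitz cost on sequences over a *finite* alphabet, Bressaud and Quas (2007) show that orbits of period at most $k$ approximate the optimum faster than any power of $k$. Our construction shows that over an interval no power better than $1/k$ is possible, even with aperiodic use of $k$ symbols. It draws on the binary odometer and on van der Corput's digit reversal. The matching upper bound combines the pigeonhole principle with an elementary substitute for the Mañé lemma (see Jenkinson, 2019).

## 2 FRAMEWORK AND MAIN RESULTS

Classifiers lie in a closed convex set $\Theta\subseteq\mathbb R^d$. Examples lie in a closed set $\mathcal Z\subseteq\mathbb R^m$, distributions have finite first moments, and $\mathcal W$ is the Wasserstein-1 distance. Throughout, the loss $\ell(z;\theta)$ is $L$-Lipschitz in $z$, and differentiable and $\gamma$-strongly convex in $\theta$. Write $R(\mu,\theta)=\mathbb E_{z\sim\mu}\ell(z;\theta)$, so that
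$$|R(\mu,\theta)-R(\mu',\theta)|\le L\,\mathcal W(\mu,\mu').$$
The loss is *$\beta$-jointly smooth* if $\nabla_\theta\ell$ is $\beta$-Lipschitz in each argument. Our upper bounds do not need smoothness, and all of our examples have it.

**Definition 1** (Sensitive population). For $0<\varepsilon<1$, a population is *$\varepsilon$-sensitive* if its transition map satisfies the joint sensitivity condition of Brown et al.:
$$\mathcal W(\mathtt{Tr}(\mu;\theta),\mathtt{Tr}(\mu';\theta'))\le\varepsilon\mathcal W(\mu,\mu')+\varepsilon\|\theta-\theta'\|.$$
Its *lag weights* are $w_j=(1-\varepsilon)\varepsilon^j$ for $j\ge0$, and its *gain* is $\lambda=\varepsilon/(1-\varepsilon)$.

From the weights and the gain we define
$$\tau=\sum_j jw_j,\qquad \Lambda=L\lambda,\qquad \Delta=\frac{\Lambda^2}{2\gamma}.$$
An $\varepsilon$-sensitive population has $\tau=\lambda=\varepsilon/(1-\varepsilon)$.

Let $G(\mu)$ minimize $R(\mu,\cdot)$. RRM plays $\theta_{t+1}=G(\mu_t)$. Deploying $\theta$ forever drives the population to a fixed point distribution $\mu_\theta$. A classifier $\theta_{\rm S}$ is *stable* if $\theta_{\rm S}=G(\mu_{\theta_{\rm S}})$, and we write $V_{\rm S}=R(\mu_{\theta_{\rm S}},\theta_{\rm S})$.

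### 2.1 Schedules with $k$ Classifiers

**Definition 2** (Long-run loss). The long-run loss of a schedule $\sigma=(\theta_t)_{t\ge1}$ is
$$V(\sigma)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^TR(\mu_t,\theta_t).$$
Its infimum over all schedules is $V_*$. Its infimum over schedules that take at most $k$ values is $V_k$.

Every run of an adaptive or randomized algorithm is a schedule. If $\theta_t\to\theta$, then $V(\sigma)=R(\mu_\theta,\theta)\ge V_1$. The next example shows what this restriction can cost.

**Example 3** (The optimal classifier need not be an optimal strategy). Let $x_0=2(1-\varepsilon)/(1+\varepsilon)$, take $x>\max\{1,x_0\}$, and put $r=xL\tau/\gamma$. Let $\Theta=[-r,r]$ and $\mathcal Z=\mathbb R$. Each individual moves from $z$ to $\varepsilon(\theta-z)$, which is an $\varepsilon$-sensitive transition. The loss is
$$\ell(z;\theta)=\frac\gamma2\theta^2-\frac Lr z\theta .$$
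Here $\beta=\max\{\gamma,L/r\}$, so $\varepsilon(1+\beta/\gamma)=\max\{2\varepsilon,\ \varepsilon+(1-\varepsilon)/x\}$. For $\varepsilon<1/2$ this is less than $1$, which is the condition under which Brown et al. (2022, Theorem 4) prove that RRM converges.

A fixed $\theta$ drives everyone to $z=\varepsilon\theta/(1+\varepsilon)$ and has long-run loss $\frac\gamma2\theta^2(1-x_0/x)$. Thus $0$ is both stable and the unique optimal classifier, and $V_{\rm S}=V_1=0$. The schedule $\theta_t=(-1)^tr$ drives everyone to $z_t=\tau\theta_t$, and has long-run loss $\frac\gamma2r^2-L\tau r=-x(2-x)\Delta$.

Now let $x$ decrease to $\max\{1,x_0\}$. For $\varepsilon\ge1/3$, the advantage of alternating tends to $\Delta$. For $\varepsilon<1/3$ it tends to $8\varepsilon(1-\varepsilon)(1+\varepsilon)^{-2}\Delta$, which is $(8-o(1))\tau\Delta$ as $\varepsilon\to0$. $\square$

Two classifiers achieve the advantage in this example. In general many more are needed.

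**Theorem 4.** *Let $0<\varepsilon<1$, $L,\gamma>0$ and $k\ge1$.*

*(a) Every $\varepsilon$-sensitive population satisfies $V_{\rm S}-V_*\le\Delta$ and*
$$V_k-V_*\le\Delta\min\{1,\ 8\tau/k\}.$$

*(b) In dimension $\lceil4(\tau+k)\rceil$ there are an $\varepsilon$-sensitive population with linear dynamics and a $\gamma$-jointly smooth loss for which RRM converges, $V_{\rm S}-V_*=\Delta$, and*
$$V_k-V_*\ge\Delta\max\Big\{\frac{\tau}{8(\tau+k)},\ 1-\frac{2k}{\tau}\Big\}.$$

By Example 3, neither of the constants $1$ and $8$ in part (a) can be lowered.

### 2.2 A Single Population

We now fix the population and let $k$ grow. Put
$$\omega(k)=\sqrt{\frac{\ln(1/\varepsilon)\,\ln k}{d}}.$$

**Theorem 5.** *Let $0<\varepsilon<1$, $L,\gamma>0$ and $d\ge1$.*

*(a) For every $\varepsilon$-sensitive population with bounded $\Theta\subset\mathbb R^d$,*
$$V_k-V_*\le k^{-1}e^{-\omega(k)}\quad\text{for infinitely many }k.$$

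*(b) There are a ball $\Theta\subset\mathbb R^d$, an $\varepsilon$-sensitive population, and a $\gamma$-jointly smooth loss for which RRM converges and*
$$V_k-V_*\ge k^{-1}e^{-13\,\omega(k)}\quad\text{for all sufficiently large }k.$$

The two parts are related in the way Dirichlet's approximation theorem is related to badly approximable numbers. In part (b), the population rewards the institution for running a binary counter. The first $n$ bits of the counter are spread over $O(\sqrt n)$ digits of each of the last $O(\sqrt n)$ classifiers. A miscount in those bits therefore costs $e^{-O(\sqrt n)}$, although the memory fades exponentially. An institution with fewer than $2^{n-2}$ classifiers must pay at least this much in every $2^n$ rounds.

## 3 POPULATIONS THAT RESPOND WITH A LAG

In Examples 1 and 2, each individual responds to just one past classifier.

**Definition 3** (Lagged population). A *lagged population* with gain $\lambda$ follows Example 1 or Example 2, from any initial distribution, with $\mathcal W(\mathcal D(\theta),\mathcal D(\theta'))\le\lambda\|\theta-\theta'\|$. Its lag weights are $w_j=1/K$ for $0\le j<K$ in Example 1, and $w_j=(1-\varepsilon)\varepsilon^j$ in Example 2.

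We define $\tau$, $\Lambda$ and $\Delta$ as before. Thus $\tau=(K-1)/2$ in Example 1 and $\tau=\varepsilon/(1-\varepsilon)$ in Example 2.

**Theorem 6.** *Fix either family of weights, $L,\gamma,\lambda>0$ and $k\ge1$. Let $\psi=\min\{\tau/k,\ 1/\sqrt k\}$.*

*(a) Every lagged population satisfies $V_k-V_*\le32\Delta\psi$.*

*(b) In dimension $O(\log(k+\tau+1))$ there are a lagged population and a jointly smooth loss for which RRM converges and $V_k-V_*\ge c\Delta\psi$. Here $c>0$ is an absolute constant.*

When $k\le\tau^2$, the schedule in part (a) rotates through $k$ classifiers and holds each for about $\tau/\sqrt k$ rounds. The Delayed RRM algorithm of Brown et al. also holds classifiers, but it waits for the population to settle. This schedule moves on after roughly a $1/\sqrt k$ fraction has adapted.

Example 2 with $\lambda=\tau$ is $\varepsilon$-sensitive. So for fixed $\varepsilon$, part (b) also gives the $\Omega(\Delta/k)$ bound of Theorem 4 in dimension $O(\log k)$.

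## 4 DISCUSSION

When $\varepsilon\ge1/3$, no convergent algorithm has a better worst-case guarantee against $V_*$ than the guarantee $\Delta$ enjoyed by every stable classifier. When the memory is long, the same holds up to a factor $1-o(1)$ for every algorithm that deploys $o(\tau)$ distinct classifiers.

Our upper bounds show that good schedules exist, and do not address learning them. Our lower bounds for general $k$ use losses or transitions that are Lipschitz but not differentiable in the state. Brown et al. allow this, but stronger assumptions may give faster rates. We leave open the sharp constant in the exponent of Theorem 5, and whether its lower bound can be attained by a transition map that is linear in the distribution.

## 5 SOCIETAL IMPACT

We measure only the institution's loss. A rotating schedule can lower that loss by keeping people adapted to rules that no longer apply, and the burden may fall on those who learn of changes last. The results should not be read as a recommendation to rotate classifiers.

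## A PROOFS OF THEOREMS

We begin with facts that hold for both sensitive and lagged populations. Let $J$ be a random lag with $\Pr[J=j]=w_j$, so $\mathbb EJ=\tau$.

A *history* is a bounded sequence $h=(h_0,h_1,\dots)$ in $\Theta$, most recent first. It determines a *steady state* $\mu[h]$. For a lagged population, $\mu[h]=\sum_jw_j\mathcal D(h_j)$. For a sensitive population, $\mu[h]$ is the limit as $n\to\infty$ of the state reached by playing $h_n,\dots,h_0$, which exists by contraction. In both cases
$$\mathcal W(\mu[h],\mu[h'])\le\lambda\,\mathbb E\|h_J-h'_J\|.\tag{1}$$

The influence of the initial distribution tends to zero in $\mathcal W$. We may therefore compute $V(\sigma)$ by extending $\sigma$ to $t\le0$ in any bounded way and taking $\mu_t=\mu[\theta_t,\theta_{t-1},\dots]$. We extend periodic schedules periodically. We also use that, for a bounded sequence $(f_t)$, the averages of $f_t$ and of $\mathbb Ef_{t-J}$ over $1\le t\le T$ differ by $O(1/T)$.

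**Lemma 1.** *A stable classifier exists. For any stable $\theta_{\rm S}$, we have $V_*\ge V_{\rm S}-\Delta$. Moreover, $V_*$ is the infimum of $V$ over periodic schedules whose mean distance $\bar r$ from $\theta_{\rm S}$ satisfies $\Lambda\bar r\le4\Delta$.*

*Proof.* Strong convexity gives $R(\mu,\theta)\ge R(\mu,G(\mu))+\frac\gamma2\|\theta-G(\mu)\|^2$. Adding two such inequalities gives $\gamma\|G(\mu)-G(\mu')\|^2\le2L\mathcal W(\mu,\mu')$. By (1), the map $\theta\mapsto G(\mu_\theta)$ is $\frac12$-Hölder. It sends the intersection of $\Theta$ with a large ball into itself, so Brouwer's theorem gives a stable classifier.

Let $r_t=\|\theta_t-\theta_{\rm S}\|$. By (1) and strong convexity,
$$R(\mu_t,\theta_t)\ge V_{\rm S}+\tfrac\gamma2r_t^2-\Lambda\,\mathbb Er_{t-J}.\tag{2}$$
Extend a schedule $\sigma$ by $\theta_t=\theta_{\rm S}$ for $t\le0$. Summing (2) gives
$$\sum_{t=1}^TR(\mu_t,\theta_t)\ge TV_{\rm S}+\sum_{t=1}^T\big(\tfrac\gamma2r_t^2-\Lambda r_t\big).$$
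Each term of the last sum is at least $-\Delta$, so $V_*\ge V_{\rm S}-\Delta$.

Each term is also at least $\frac\gamma4r_t^2-2\Delta$. If $V(\sigma)<\infty$, then $\max_{t\le T}r_t=O(\sqrt T)$ along a sequence of $T$ attaining the liminf. By (1), repeating $\theta_1,\dots,\theta_T$ periodically changes the total risk of these $T$ rounds by at most $\Lambda\tau\max_{t\le T}r_t=o(T)$. So periodic schedules approach $V_*$.

The constant schedule $\theta_{\rm S}$ is periodic, so we may restrict to periodic $\sigma$ with $V(\sigma)\le V_{\rm S}$. Averaging (2) over a period then gives $\frac\gamma2\bar r^2\le\Lambda\bar r$. Hence $\Lambda\bar r\le2\Lambda^2/\gamma=4\Delta$. $\square$

### A.1 Proof of Theorem 4

**Part (a).** This argument also applies to lagged populations. Lemma 1 gives $V_k\le V_{\rm S}\le V_*+\Delta$.

Take a periodic schedule $\sigma$ as in Lemma 1 and a uniformly random time $a$ in its period. The schedule $\theta'_t=\theta_{a+(t\bmod k)}$ uses at most $k$ classifiers. For $0\le t<k$, its history at time $t$ agrees with the history of $\sigma$ at time $a+t$ at all lags $j\le t$. At any other lag, the two entries are at expected distance at most $2\bar r$. By (1),
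$$\mathbb EV(\sigma')-V(\sigma)\le\frac{2\Lambda\bar r}{k}\sum_{t=0}^{k-1}\Pr[J>t]\le\frac{8\Delta\tau}{k}.$$

**Part (b).** Let $N=\lceil4(\tau+k)\rceil$ and $\Theta=\mathcal Z=\mathbb R^N$, with standard basis $(e_a)_{a\in\mathbb Z_N}$. Let $A$ be the cyclic shift $Ae_a=e_{a+1}$. Each individual moves from $z$ to $\varepsilon Az+\varepsilon\theta$, and
$$\ell(z;\theta)=\tfrac\gamma2\|\theta\|^2-L\max_az_a .$$
The population is $\varepsilon$-sensitive because $A$ is an isometry, and the loss has the required properties. Since $G\equiv0$, RRM converges and $V_{\rm S}=0$.

Write $\theta_t=(\Lambda/\gamma)u_t$. The steady state is the point mass at $\tau\,\mathbb E[A^J\theta_{t-J}]$. Therefore
$$R(\mu_t,\theta_t)=\Delta\big(E_t-1+\|u_t\|^2-\mathbb E\|u_{t-J}\|^2\big),\qquad E_t:=\min_a\mathbb E\|u_{t-J}-e_{a-J}\|^2 .$$
For a bounded schedule, the last two terms cancel on average. The schedule $u_t=e_t$ has $E_t=0$, so $V_*=-\Delta$ by Lemma 1. It remains to bound the average of $E_t$ from below when $(u_t)_{t\in\mathbb Z}$ takes at most $k$ values.

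*The bound $1-2k/\tau$.* Fix $t$ and a minimizing $a$. For each value $v$, let
$$p_v=\Pr[u_{t-J}=v],\qquad y_v=\mathbb E\big[e_{a-J}\mathbf 1\{u_{t-J}=v\}\big].$$
The entries of $y_v$ are nonnegative and sum to $p_v$. Since $\varepsilon^N=(1+1/\tau)^{-N}\le1/5$, each entry is at most $w_0/(1-\varepsilon^N)\le2/\tau$. Thus $\|y_v\|^2\le2p_v/\tau$. Summing over the values with $p_v>0$,
$$E_t=1+\sum_v\big(p_v\|v\|^2-2\langle v,y_v\rangle\big)\ge1-\sum_v\frac{\|y_v\|^2}{p_v}\ge1-\frac{2k}\tau .$$

*The bound $\tau/(8(\tau+k))$.* For each $t$, at most one $a$ satisfies $\|u_t-e_a\|^2<1/2$. If there is one, give time $t$ the color $\chi_t=a-t\in\mathbb Z_N$. Otherwise give it a color used nowhere else. For any $a$, we have $\|u_{t-j}-e_{a-j}\|^2\ge1/2$ unless $\chi_{t-j}=a-t$. With $J'$ an independent copy of $J$, it follows that
$$E_t\ge\tfrac12\min_a\Pr[\chi_{t-J}\ne a-t]\ge\tfrac14\Pr[\chi_{t-J}\ne\chi_{t-J'}].$$
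In long-run averages we may replace the last probability by $\Pr[\chi_t\ne\chi_{t+X}]$, where $X=|J-J'|$. For $i\ge1$ we have $\Pr[X\ge i]=2\varepsilon^i/(1+\varepsilon)\ge\varepsilon^i$, and $\Pr[X=i]$ is decreasing in $i$.

Cut time into segments of length $N$. Within a segment, two times of the same color correspond to different basis vectors, and hence to different classifiers. So each color occurs at most $k$ times in a segment.

Suppose $t$ is the $i$-th last occurrence of its color in its segment. Then $t+X$ has the same color and lies in the same segment with probability at most $\Pr[X\le i-1]\le1-\varepsilon^i$. The average of $\varepsilon^i$ over a color class is at least
$$\frac1k\sum_{i=1}^k\varepsilon^i=\frac{\tau(1-\varepsilon^k)}k\ge\frac\tau{\tau+k},$$
where we used $\varepsilon^{-k}\ge1+k/\tau$. Averaged over $t$ in a segment, the probability that $t+X$ leaves the segment is at most $\mathbb EX/N\le2\tau/N\le\tau/(2(\tau+k))$. So the long-run average of $E_t$ is at least $\tau/(8(\tau+k))$. $\square$

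### A.2 Proof of Theorem 5

Write $l=\ln(1/\varepsilon)$.

**Part (a).** Start the population from a steady state $\mu_0$. All later states are then steady states, and any two are within $b=\tau\operatorname{diam}\Theta$ by (1). Call a finite sequence of classifiers a *word*, and call its total risk its *cost*. We use two facts.

*Replay.* If a word of length $p$ is played from $\mu$ and from $\mu'$, the two costs differ by at most $L\sum_{i=1}^p\varepsilon^i\,\mathcal W(\mu,\mu')=\Lambda(1-\varepsilon^p)\mathcal W(\mu,\mu')$.

*Closing.* If a word of length $p$ takes $\mu$ to $\mu'$ at cost $C$, then $pV_p\le C+\Lambda\mathcal W(\mu,\mu')$. To see this, repeat the word forever from $\mu$. The starting states of repetitions $i$ and $i+1$ are within $\varepsilon^{ip}\mathcal W(\mu,\mu')$ for $i\ge0$. Summing the replay bound over $i$ gives the claim.

Let $TV_*+F(T)$ be the infimum cost of a word of length $T$ played from $\mu_0$. Closing gives $F(T)\ge-\Lambda b$. By replay, every block of $T$ rounds in every schedule costs at least $TV_*+F(T)-\Lambda b$, so $F(T)\le\Lambda b$. Hence $F_\infty=\liminf_TF(T)$ is finite.

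Fix $n$. For each $0\le j<n$, partition $\Theta$ into $O(\varepsilon^{-(n-j)d})$ cells of diameter at most $\varepsilon^{n-j}$. Classify histories by the cells containing $h_0,\dots,h_{n-1}$. The number $N$ of classes satisfies $\ln N\le dln^2/2+O(n)$. By (1), histories in the same class have steady states within $\eta=(n+b)\varepsilon^n$.

Choose $T>N$ and a word of length $T$ such that

- the word costs at most $TV_*+F_\infty+\Lambda\eta$, and
- $F(T')\ge F_\infty-\Lambda\eta$ for all $T'\ge T-N$.

Two of the states $\mu_0,\dots,\mu_N$ along this word are within $\eta$. Let the subword between them have length $p\in[1,N]$ and cost $pV_*+x$. By replay, deleting it leaves a word of cost at most $(T-p)V_*+F_\infty+2\Lambda\eta-x$. Thus $x\le3\Lambda\eta$, and closing the subword gives
$$V_p-V_*\le4\Lambda\eta/p .$$
We have $\ln(1/\eta)=(1-o(1))nl$, while $\omega(p)\le\omega(N)\le(1+o(1))nl/\sqrt2$. So $4\Lambda\eta\le e^{-\omega(p)}$ for large $n$.

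If $p$ is unbounded as $n\to\infty$, we are done. Otherwise some value of $p$ occurs for arbitrarily small $\eta$. Then $V_k=V_*$ for every $k\ge p$. $\square$

For part (b) we first construct the counter. Put $q=\varepsilon^2$.

**Lemma 2.** *There are a sequence $(c_t)_{t\in\mathbb Z}$ in the unit ball of $\mathbb R^d$ and numbers $\eta_n\ge\exp(-(10.2+o(1))\sqrt{nl/d})$ such that, whenever $t\not\equiv t'\pmod{2^n}$:*

*(i) $\sum_{j\ge0}q^{j+1}\|c_{t-j}-c_{t'-j}\|\ge\eta_n$;*

*(ii) if $t$ and $t'$ are odd, then $\|c_t-c_{t'}\|\ge2^{-n}/n^2$.*

*Proof.* Let $\operatorname{bit}_i(t)=\lfloor t/2^i\rfloor\bmod2$. For odd $t$, set
$$c_t=-\frac12\Big(1+\sum_{i\ge1}\frac{\operatorname{bit}_i(t)}{i\,2^i}\Big)e_1 .$$
Suppose the lowest bit in which two odd times differ is $i$, with $1\le i<n$. Their values differ by at least $\frac12\,2^{-i}\big(\frac1i-\frac1{i+1}\big)\ge2^{-n}/n^2$. This proves (ii).

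For $u\ge1$, let $D_u$ be the largest power of two that is at most $\min\{2^{u-1},\max\{1,u/l\}\}$. Let $n_0=0$ and $n_u=n_{u-1}+dD_u$. For $t=2s$, define coordinate $i\in\{1,\dots,d\}$ of $c_t$ to be
$$\frac1{\sqrt d}\sum_{u\ge1}3^{-u}\operatorname{bit}_{\,n_{u-1}+(i-1)D_u+(s\bmod D_u)}(s).$$
Thus the $u$-th ternary digits cycle through bits $n_{u-1},\dots,n_u-1$ of $s$.

Let $U$ be least with $n_U\ge n$, and set $\eta_n=q^{2D_U}3^{-U}/(2\sqrt d)$. If $t$ and $t'$ have different parity, the term $j=0$ in (i) is at least $q/2\ge\eta_n$.

Otherwise let $s=\lfloor t/2\rfloor$ and $s'=\lfloor t'/2\rfloor$, and let $2^p$ be the largest power of two dividing $s-s'$. Then $p<n$, so we can write $p=n_{u-1}+(i-1)D_u+a$ with $u\le U$, $1\le i\le d$ and $0\le a<D_u$. Since $u-1\le n_{u-1}\le p$, the number $D_u$ divides $s-s'$. Choose $0\le j<D_u$ with $s-j\equiv s'-j\equiv a\pmod{D_u}$.

The integers $s-j$ and $s'-j$ differ in bit $p$. So the sums defining coordinate $i$ of $c_{2(s-j)}$ and $c_{2(s'-j)}$ differ in ternary digit $u$. All digits are $0$ or $1$, so these coordinates differ by at least $3^{-u}/(2\sqrt d)$. They occur at a common lag of at most $2D_u-1$ from $t$ and $t'$. Since $D_u$ is nondecreasing, (i) follows.

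For large $u$ we have $u/(2l)<D_u\le u/l$. Hence $n_u\ge(1-o(1))du^2/(4l)$, and so $U\le(2+o(1))\sqrt{nl/d}$. Also $q^{2D_U}\ge e^{-4U}$ for large $n$. The bound on $\eta_n$ follows from $2(4+\ln3)<10.2$. $\square$

**Part (b).** *The population.* Let $\mathcal Z=\{(3j,v):j\in\{-1,0,1,\dots\},\ \|v\|\le1\}\subset\mathbb R^{d+1}$. We call $j$ the *slot* of a point. Let $m_j(\mu)=\mathbb E_\mu[v\,\mathbf 1\{\text{slot}=j\}]$. Points in different slots are at distance at least $3$, so a coupling argument gives
$$\sum_j\|m_j(\mu)-m_j(\mu')\|\le\mathcal W(\mu,\mu').\tag{3}$$
Fix masses $p_{-1}=1/2$ and $p_j=(1-q)q^j/2$ for $j\ge0$. Given vectors $x_j$ with $\|x_j\|\le p_j$, let $\nu_x$ place mass $p_j$ at $(3j,x_j/p_j)$. Then $m_j(\nu_x)=x_j$ and
$$\mathcal W(\nu_x,\nu_{x'})\le\sum_{j\ge-1}\|x_j-x'_j\|.\tag{4}$$

Let $\xi=1-\varepsilon$, and let $\Theta$ be the ball about $0$ of radius $r=\min\{p_0/q,\ Lq\xi/(2\gamma)\}$. For $s\in\mathbb Z$, put $y(s)=(q^{j+1}rc_{s-j})_{j\ge0}$. With $\|x\|_1=\sum_{j\ge0}\|x_j\|$, define
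$$f(x_0,x_1,\dots)=\frac\xi2\inf_{s\in\mathbb Z}\|x-y(s)\|_1-\frac{\gamma\|x_0\|^2}{2Lq^2}.$$
On sequences with $\|x_j\|\le p_j$ and $\|x_0\|\le qr$, each of the two terms is $\xi/2$-Lipschitz and lies in $[0,1/2]$. So $f$ is $\xi$-Lipschitz and $|f|\le1/2$.

Let $\Pi_j$ be the projection onto the ball of radius $p_j$. Define $\mathtt{Tr}(\mu;\theta)=\nu_x$, where
$$x_0=q\theta,\qquad x_{j+1}=q\,\Pi_jm_j(\mu)\quad(j\ge0),\qquad x_{-1}=f(x_0,x_1,\dots)\,e_1 .$$
By (3) and (4), this map is jointly sensitive with constant $(1+\xi)q=(2-\varepsilon)\varepsilon^2\le\varepsilon$. Take the loss
$$\ell((3j,v);\theta)=\tfrac\gamma2\|\theta\|^2+Lv_1\mathbf 1\{j=-1\}.$$
It is $L$-Lipschitz in $z$, $\gamma$-strongly convex and $\gamma$-jointly smooth. Since $G\equiv0$, RRM converges.

In steady state, the slots $j\ge0$ hold $x(t)=(q^{j+1}\theta_{t-j})_{j\ge0}$. The quadratic terms cancel, leaving
$$R(\mu_t,\theta_t)=\frac{L\xi}2\inf_s\|x(t)-y(s)\|_1 .$$
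The schedule $\theta_t=rc_t$ shows that $V_*=0$.

*The lower bound.* Consider any schedule with at most $k$ values. Choose $n$ with $4k\le N:=2^n<8k$. For each $t\ge1$, choose $s_t$ such that $\rho_t=\|x(t)-y(s_t)\|_1$ is within $2^{-t}$ of the infimum. For every $s$,
$$\|x(t)-y(s)\|_1=q\|\theta_t-rc_s\|+q\|x(t-1)-y(s-1)\|_1 .\tag{5}$$
Consider a block of $N$ consecutive rounds. There are two cases.

First, suppose that $s_{t+1}\not\equiv s_t+1\pmod N$ for two consecutive rounds in the block. By Lemma 2(i) and (5),
$$r\eta_n\le\|y(s_t)-y(s_{t+1}-1)\|_1\le\rho_t+\rho_{t+1}/q .$$
So the sum of $\rho_t$ over the block is at least $qr\eta_n$.

Otherwise $s_t$ runs through all residues modulo $N$. By Lemma 2(ii), the $N/2$ targets $rc_{s_t}$ with odd $s_t$ are at pairwise distance at least $r/(Nn^2)$. Each classifier is at less than half this distance from at most one of them. By (5), at least $N/2-k\ge N/4$ rounds have $\rho_t\ge qr/(2Nn^2)$. So the sum of $\rho_t$ over the block is at least $qr/(8n^2)$.

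Together the two cases give
$$V_k\ge\frac{L\xi qr}{16k}\min\Big\{\eta_n,\frac1{8n^2}\Big\}.$$
Since $n=\log_2k+O(1)$ and $10.2/\sqrt{\ln2}<13$, this is at least $k^{-1}e^{-13\omega(k)}$ for all large $k$. $\square$

### A.3 Proof of Theorem 6

Both families of weights are nonincreasing and satisfy $w_0\le1/\tau$. With $Q(u,v)=R(\mathcal D(u),v)$, the steady-state risk in round $t$ is $\mathbb E\,Q(\theta_{t-J},\theta_t)$.

**Part (a).** If $\tau<\sqrt k$, use the bound $8\Delta\tau/k$ from Section A.1. Otherwise let $s=\lfloor\tau/\sqrt k\rfloor\ge\tau/(2\sqrt k)$, and take a periodic schedule $\sigma$ as in Lemma 1.

Let $\bar Q$ be the average of $Q(\theta_{\rm S},\theta_t)$ over a period. For $n\in\mathbb Z$, let $C(n)$ be the average of $Q(\theta_{t-n},\theta_t)-Q(\theta_{\rm S},\theta_t)$. Then
$$V(\sigma)=\bar Q+\mathbb E\,C(J),\qquad |C(n)|\le\Lambda\bar r\le4\Delta .$$

Let $(U_b)_{b\in\mathbb Z}$ be independent and uniform on $\{0,\dots,s-1\}$, and put $\pi(t)=s\lfloor t/s\rfloor+U_{\lfloor t/s\rfloor}$. Let $a$ be an independent uniform time in the period of $\sigma$. The schedule $\theta'_t=\theta_{a+\pi(t\bmod ks)}$ uses at most $k$ classifiers. With $t$ uniform on $\{0,\dots,ks-1\}$,
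$$\mathbb EV(\sigma')=\bar Q+\mathbb E\,C\big(\pi(t)-\pi((t-J)\bmod ks)\big).$$
We compare the law of the argument of $C$ with the law of $J$. The reduction modulo $ks$ matters only if $J>t$, which has probability at most $\tau/(ks)$.

Write $t=sb+u$ and $t-J=s(b-i)+u'$, with $0\le u,u'<s$. Then
$$J=si+u-u',\qquad \pi(t)-\pi(t-J)=si+U_b-U_{b-i}.$$
Each value of $(i,u,u')$ with $i\ge1$ has probability $w_{si+u-u'}/s\ge w_{si+s-1}/s$. The same lower bound holds for $(i,U_b,U_{b-i})$, because its last two entries are independent and uniform given any $i\ge1$. So the two laws share mass at least
$$\sum_{i\ge1}s\,w_{si+s-1}\ge\sum_{j\ge2s-1}w_j\ge1-\frac{2s}\tau .$$
The total variation distance is therefore at most $\tau/(ks)+2s/\tau\le4/\sqrt k$. Hence $\mathbb EV(\sigma')\le V(\sigma)+32\Delta/\sqrt k$. $\square$

For part (b), we first show that a sequence with few values cannot appear to increase at nearly all lags.

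**Lemma 3.** *Let $c_0=1/2560$. If $(a_t)_{t\in\mathbb Z}$ takes at most $k$ values in a linearly ordered set, then*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{j\ge1}w_j\mathbf 1\{a_{t-j}\ge a_t\}\ge c_0\psi .$$

*Proof.* Call a pair of times $t'<t$ *bad* if $a_{t'}\ge a_t$. If $\tau<4$, then $w_1\ge\tau/36$. Among any $k$ consecutive pairs at lag one, at least one is bad. The claim follows in this case.

Now let $\tau\ge4$ and $n=4\lfloor\tau/4\rfloor\in[\tau/2,\tau]$. For $j<2n$, the weight $w_j$ equals $1/(2\tau+1)$ in Example 1 and is at least $e^{-2}/(1+\tau)$ in Example 2. In both cases $w_j\ge1/(20n)$.

Cut the first $Sn$ rounds into $S$ segments of length $n$. Sort each segment by value into a bottom quarter, a middle half and a top quarter. Call the boundary between two consecutive segments *broken* if the largest middle value of the first is at least the smallest middle value of the second. At a broken boundary, the top quarter of the first segment and the bottom quarter of the second form $n^2/16$ bad pairs.

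Suppose the broken boundaries divide the segments into $hS$ runs. Within a run, the sets of middle values are disjoint. So if segment $i$ has $k_i$ distinct middle values, then $\sum_ik_i\le khS$. By Cauchy–Schwarz, segment $i$ contains at least $n^2/(8k_i)-n/4$ tied pairs, and $\sum_i1/k_i\ge S/(kh)$. Tied pairs are bad. The number of bad pairs at lag less than $2n$ is thus at least
$$Sn^2\Big[\frac h{16}+\Big(\frac1{8kh}-\frac1{4n}\Big)_+\Big]-\frac{n^2}{16}.$$
If $h\ge n/(4k)$, the bracket is at least $\tau/(128k)$. Otherwise it is at least $\frac1{16}\big(h+\frac1{kh}\big)\ge\frac1{8\sqrt k}$. In both cases it is at least $\psi/128$. Multiply by the weight $1/(20n)$, divide by $Sn$, and let $S\to\infty$. $\square$

**Part (b).** *A discrete problem.* Let $M=\lceil2\tau/(c_0\psi)\rceil$ and $N=kM+1$. For $a,b\in\mathbb Z_N$, set $B_{ab}=0$ if $b-a\in\{1,\dots,M\}$ and $B_{ab}=1$ otherwise. The *score* of a sequence $(a_t)$ in $\mathbb Z_N$ is the lower long-run average of $\mathbb E\,B_{a_{t-J},a_t}$. The sequence $a_t=t$ has score at most
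$$w_0+\Pr[J>M]\le w_0+c_0\psi/2 .$$
Suppose instead that a sequence uses at most $k$ residues. Some cyclic gap between these residues exceeds $M$. Cutting the circle at that gap orders them so that $a\ge b$ implies $B_{ab}=1$. By Lemma 3, the score is at least $w_0+c_0\psi$.

*The population.* Let $d=\lceil\log_2N\rceil=O(\log(k+\tau+1))$, and let $\Theta$ be the ball about $0$ of radius $r=\Lambda/(3\gamma)$ in $\mathbb R^d$. By comparing volumes, a maximal $r/2$-separated subset of $\Theta$ has at least $2^d$ points. Choose $N$ of them, $\mathcal C=\{v_a:a\in\mathbb Z_N\}$.

The functions $\phi_a(v)=(1-16\|v-v_a\|^2/r^2)_+^2$ are positive on disjoint sets. Any combination of them with coefficients in $[0,1]$ is $8/r$-Lipschitz and has a $128/r^2$-Lipschitz gradient. Define
$$\tilde B(u,v)=\sum_{a,b}B_{ab}\,\phi_a(u)\phi_b(v),$$
$$Q(u,v)=\gamma\|v\|^2-\gamma\|u\|^2+\frac{\gamma r^2}{128}\Big(\tilde B(u,v)+\frac{16}r\operatorname{dist}(u,\mathcal C)\Big).$$
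Let $\mathcal Z=\lambda\Theta$, let $\mathcal D(\theta)$ be the point mass at $\lambda\theta$, and let $\ell(z;\theta)=Q(z/\lambda,\theta)$.

The function $Q$ is $\gamma$-strongly convex in $v$. It is Lipschitz in $u$ with constant $2\gamma r+24\gamma r/128\le\Lambda$, so $\ell$ is $L$-Lipschitz in $z$. The gradient $\nabla_\theta\ell$ is $3\gamma$-Lipschitz in $\theta$ and $\gamma/(2\lambda)$-Lipschitz in $z$.

Strong convexity now gives $\|G(\mu)-G(\mu')\|\le\mathcal W(\mu,\mu')/(2\lambda)$. By (1), the distances $r_t=\|\theta_t-\theta_{\rm S}\|$ under RRM satisfy $r_{t+1}\le\frac12\mathbb Er_{t-J}+o(1)$. They are bounded, so they tend to zero and RRM converges.

*The gap.* For any schedule, the two quadratic terms of $Q$ cancel on average. Round each classifier to a nearest point of $\mathcal C$, with a fixed rule for ties. This does not increase the number of distinct classifiers. It raises $\tilde B(\theta_{t-j},\theta_t)$ by at most
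$$\frac8r\big(\operatorname{dist}(\theta_{t-j},\mathcal C)+\operatorname{dist}(\theta_t,\mathcal C)\big).$$
On average this is paid for by the distance term in $Q$, which drops to zero. So rounding does not increase the long-run loss.

For a schedule in $\mathcal C$, the long-run loss is its score multiplied by $\gamma r^2/128=\Delta/576$. Therefore
$$V_k-V_*\ge\frac{c_0}{1152}\,\Delta\psi .\qquad\square$$
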